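# Random offspring are provably anytime and greedy offspring are not

Claude

*Autonomous unpublished manuscript*

**Abstract**

BREDA is an Estimation of Distribution Algorithm with no parameter other than a prior on the fitness function. It draws each offspring from the law of the optimum, conditionally on the ranking of the visited points. Its good anytime behavior was observed experimentally by Gelly, Ruette and Teytaud. This paper proves it, on an arbitrary domain, for fitness functions depending affinely on $k$ unknown parameters. The main results are: (i) for every prior, BREDA reaches precision $\epsilon$ within $O(k^2\log^2(k/\epsilon))$ evaluations; (ii) for every log-concave prior, the cost is linear in $\log(1/\epsilon)$, and in a wide regime it is $O(k\log(k/\epsilon)/\log k)$, which is the best possible order; (iii) on the sphere function in high dimension, BREDA is within a constant factor of the best comparison-based algorithm that knows its budget, for polynomial budgets. The greedy-optimal counterpart of BREDA is shown not to converge, even on the sphere.

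**Keywords**

Theory, anytime optimization, comparison-based algorithms, estimation of distribution algorithms, Thompson sampling.

## 1 Introduction

Given a prior on fitness functions and a budget, Bellman's principle defines an optimal optimizer. This optimizer is intractable and changes with the budget. Gelly, Ruette and Teytaud [9] proposed two substitutes that ignore the budget. BEDA visits the conditional *expectation* of the optimum, and BREDA visits a conditional *sample* of it. They proved that BEDA is the best choice for a single step, and found experimentally that BREDA is much better in the long run. No convergence result was proved for either.

We determine how much is lost by replacing planning with sampling. We first fix the notations, then review earlier work, and then summarize the results.

### Definitions and notations

Let $D$ be a measurable domain and let $\varphi_0,\dots,\varphi_k$ be bounded measurable functions on $D$, with $k\ge2$. The fitness function is
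$$f(x,w)=\varphi_0(x)+\sum_{l=1}^k w^{(l)}\varphi_l(x),$$
where $w$ is drawn from a prior $\mu$ carried by a set $W\subset\mathbb R^k$. For each $v\in W$, the function $f_v=f(\cdot,v)$ has a minimizer $x^*(v)$, chosen measurably. The *gap* of a point is
$$G(x,v)=f(x,v)-f(x^*(v),v).$$
We write $\operatorname{osc}h=\sup h-\inf h$. The family is *normalized* if $\operatorname{osc}f_v\le1$ for all $v\in W$.

No convexity or regularity in $x$ is assumed. Examples are polynomials of bounded degree on a compact set, pseudo-Boolean functions of bounded degree, and linear costs on any family of subsets of a finite set. The *sphere problem* is $f(x,w)=\|x-w\|^2$, with $D=W$ the unit ball of $\mathbb R^d$, $d\geq2$, and $\mu$ uniform. It has the above form with $k=d$, up to a term independent of $x$.

> **Algorithm BREDA** [9].
> Visit a finite nonempty set of initial points, chosen independently of $w$. Call $x_0$ a best one.
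> **for** $i\ge1$ **do**
> - Let $K_{i-1}$ be the set of $v\in W$ such that $f_v$ gives the observed ranking (with ties) of all visited points.
> - Draw $w_i$ from $\mu_{i-1}=\mu(\cdot\mid K_{i-1})$.
> - Visit $x_i=x^*(w_i)$.
>
> **end for**

BEDA is obtained by visiting $x_i=\int x^*\,d\mu_{i-1}$ instead. Only ranks are used, so the runs are unchanged if the fitness is composed with an increasing function.

The error after $n$ offspring is $r_n=\min_{0\le j\le n}G(x_j,w)$. Let $\mathcal F_i$ be generated by the initial points, by $w_1,\dots,w_i$, and by the ranking after step $i$. We constantly use the following fact:
$$\text{given }\mathcal F_{i-1},\ \ w\text{ and }w_i\text{ are independent, both with law }\mu_{i-1}.\tag{1}$$

A measure is *log-concave* if it has a density on $\mathbb R^k$ whose logarithm is concave. For such a prior we take for $W$ the set where the density is positive. Uniform priors on convex bodies, which are the natural setting of the billiard implementation in [9], are log-concave. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$.

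### Convergence rates of comparison-based algorithms

On the sphere, the $(1+1)$-ES needs $\Theta(d\log(1/\epsilon))$ evaluations [1, 10]. Counting the possible outcomes of comparisons gives general lower bounds [8, 17]. These bounds leave room for algorithms using full rankings, and purpose-built algorithms exploit this room on particular problems [8, 17]. For instance, Doerr and Winzen [6] solve OneMax in dimension $d$ with $\Theta(d/\log d)$ ranked evaluations.

On arbitrary finite domains, Cohen-Addad et al. [4] minimize linear functions by comparisons, building on the inference dimension of Kane, Lovett, Moran and Zhang [11]. They use $\tilde O(k^2)$ comparisons on subsets of $\{0,1\}^k$. Their guarantee is exact and holds for every objective, whereas ours are approximate and hold in probability under a prior.

### Anytime behavior of posterior sampling

The Bellman-optimal optimizer and its approximations were studied further in [2, 13]. BREDA itself is Thompson sampling [18] with rank observations. The information-theoretic analysis of Thompson sampling [7, 14] and the recent noise-free analysis for Gaussian processes [19] use fitness values and give errors that decrease polynomially. They do not apply here, because a rank is an observation whose accuracy depends on the archive built by the algorithm. We know of no earlier convergence rate for BREDA, even on the sphere.

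### Overview of the paper

The table gives the number of evaluations sufficient to reach precision $\epsilon$ with a fixed probability.

| Setting | Evaluations | Result |
|---|---|---|
| Any prior | $O(k^2\log^2(k/\epsilon))$ | Theorem 1 |
| Log-concave prior | $O(k^{8/5}\log(2/\epsilon))$ | Theorem 2 |
| Log-concave prior, with $\epsilon\ge e^{-k^{1/3}}$ or moderate conditioning | $O(k\log(k/\epsilon)/\log k)$ | Theorem 2 |

Section 2 treats arbitrary priors and Section 3 treats log-concave priors. Section 4 is devoted to the sphere, the problem used in the BREDA experiments of [9]. There we bound the mean squared error at all times (Theorem 3), compare BREDA with algorithms that know their budget, and show that BEDA stalls (Theorem 4).

## 2 BREDA converges for every prior

**Theorem 1: Convergence without any assumption on the prior.** *For every normalized family, every prior, every $\epsilon\in(0,1)$ and every $n\ge4$,*
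$$P(r_n>\epsilon)\le C\,\frac{k\log(n/\epsilon)}{\sqrt n}.$$

**Interpretation.** The prior may be discrete, or carried by a curved set of parameters. The proof combines two facts. At a fixed resolution, the posterior cannot change substantially many times. While it does not change, the offspring are nearly independent, and independent offspring cannot keep promising an improvement. Step 1 adapts the pigeonhole argument of [11] (see also [4]), Step 2 uses backwards analysis [16], and the rounding of the parameter is in the spirit of [7].

**Proof.** Let $V$ be the span of $\varphi_0,\dots,\varphi_k$ modulo constants, normed by $\operatorname{osc}$. Represent its elements by functions vanishing at a fixed point of $D$. Then each $f_v$ lies in the unit ball of $V$, and each $x\in D$ is, by evaluation, an element of the unit ball of $V^*$. Set
$$m=\lfloor\sqrt n\rfloor,\qquad \theta=\frac{\epsilon}{16m},\qquad \eta=\frac{\theta}{32m^3},\qquad H=2(k+1)\log(3/\eta).$$
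Choose $\eta$-nets $\mathcal N$ and $\mathcal N^*$ inside the two unit balls, each with at most $(3/\eta)^{k+1}$ elements. Rounding a function and a point to these nets changes the value of the function at the point by at most $2\eta$.

For $g,h\in\mathcal N$, say that $h$ is *$g$-monotone* on a list of elements of $\mathcal N^*$ if, for all entries $z,z'$,
$$g(z)\le g(z')\ \Longrightarrow\ h(z)\le h(z')+\theta .$$
An entry $z$ is *$g$-exposed* if some $h\in\mathcal N$ is $g$-monotone on the other entries and satisfies $h(z)\le h(z')-\epsilon/2$ for every other entry $z'$.

*Step 1: A list of length at most $2m$ has at most $N_0=1+(k+1)\log_2(1+32m/\epsilon)$ $g$-exposed entries.*

Let $y_1,\dots,y_p$ be the exposed entries, sorted by $g$, and let $e_l=y_l-y_{l-1}$. Fix $l\ge2$, let $h$ witness that $y_l$ is exposed, and put $s=h(y_{l-1})-h(y_1)$. For $2\le j<l$ we have $h(e_j)\ge-\theta$. Hence
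$$\sum_{2\le j<l}|h(e_j)|\le s+4m\theta=s+\epsilon/4,\qquad\text{while}\qquad -h(e_l)\ge s+\epsilon/2 .$$
Take two distinct subsets of $\{2,\dots,p\}$, and apply this to the largest index $l$ at which they differ. The two corresponding sums of the $e_j$ are at distance at least $\epsilon/4$. All subset sums have norm at most $4m$, so comparing volumes gives $2^{p-1}\le(1+32m/\epsilon)^{k+1}$.

*Step 2: An exponential bound for independent offspring.*

Fix a probability $Q$ on $\mathcal N\times\mathcal N^*$. For $g\in\mathcal N$ and a sequence $u=((h_i,z_i))_{i\le2m}$, define:

- $N_1$, the number of $i>m$ such that $z_i$ is $g$-exposed in $(z_1,\dots,z_i)$;
- $N_2$, the number of $i$ such that $h_i$ is not $g$-monotone on $(z_1,\dots,z_{i-1})$;
- $\pi$, the $Q$-probability of the set $\mathcal B$ of pairs $(h,z)$ such that $h$ is not $g$-monotone on $(z_1,\dots,z_{2m})$.

Let $u$ have law $Q^{\otimes2m}$. Given the multiset $\{z_1,\dots,z_i\}$ and the later $z_j$, the probability that $i$ is counted in $N_1$ is at most $N_0/i$, by Step 1. This conditioning determines which later indices are counted. Thus
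$$\mathbb Ee^{N_1}\le(1+2N_0/m)^m\le e^{2N_0}.$$
Let $\pi_i$ be the probability that $i$ is counted in $N_2$, given the first $i-1$ terms. Then $\mathbb E\exp(N_2-2\sum_i\pi_i)\le1$ and $\pi_i\le\pi$, so $\mathbb E\exp(N_2-4m\pi)\le1$. By the Cauchy–Schwarz inequality and a sum over $g$, the function
$$\Phi(u)=\max_{g\in\mathcal N}\Big(\frac{N_1+N_2}2-2m\pi\Big)\qquad\text{satisfies}\qquad\log\mathbb Ee^{\Phi}\le N_0+H.\tag{2}$$

*Step 3: Transfer to a run of BREDA.*

Let $U(v)$ be the rounding of $(f_v,x^*(v))$, and let $P_t$ be the law of $U(w)$ given $\mathcal F_t$. Consider the window of steps $t+1,\dots,t+2m$, and set
$$I=\mathbb E\,\mathrm{KL}(P_{t+2m}\|P_t).$$
This is the decrease of the conditional entropy of $U(w)$ during the window. In particular $\mathbb E\,\mathrm{KL}(P_s\|P_t)\le I$ for $t\le s\le t+2m$. Since $U(w)$ has entropy at most $H$, the values of $I$ over disjoint windows add up to at most $H$.

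Take $Q=P_t$ and $u=(U(w_{t+i}))_{i\le2m}$. By Equation (1), $U(w_{s+1})$ has law $P_s$ given $\mathcal F_s$. By the chain rule and the convexity of relative entropy, the law of $u$ given $\mathcal F_t$ has expected divergence at most $2mI$ from $Q^{\otimes2m}$. The Donsker–Varadhan inequality $\mathbb E_P\Phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\Phi$ (see [5]) and Equation (2) give
$$\mathbb E\,\Phi(u)\le2mI+N_0+H.\tag{3}$$

Now let $g$ be the rounding of $\bar f=\mathbb E(f_w\mid\mathcal F_{t+2m})$. Consider two points $x,x'$ of the window whose roundings satisfy $g(z)\le g(z')$. Then $\bar f(x)-\bar f(x')\le4\eta$. The difference $f_v(x)-f_v(x')$ has constant sign on $K_{t+2m}$. By Markov's inequality, it exceeds $\theta/2$ with $\mu_{t+2m}$-probability at most $8\eta/\theta$. There are at most $4m^2$ such pairs and $4\eta\le\theta/2$, so $P_{t+2m}(\mathcal B)\le1/m$.

Relative entropy dominates the squared Hellinger distance. Therefore
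$$\big(\sqrt{\pi}-\sqrt{P_{t+2m}(\mathcal B)}\big)^2\le\mathrm{KL}(P_{t+2m}\|P_t),$$
and $\mathbb E\pi\le2/m+2I$. For this $g$, Equation (3) yields
$$\mathbb E(N_1+N_2)\le12mI+2N_0+2H+8.\tag{4}$$

*Step 4: Conclusion of the proof.*

Say that step $i$ is *promising* if $\min_{j<i}G(x_j,w_i)>\epsilon$. By Equation (1), this has probability $P(r_{i-1}>\epsilon)$, which is at least $P(r_n>\epsilon)$ for $i\le n$.

At a promising step, the rounding of $f_{w_i}$ prefers the new point to all earlier points of the window by at least $\epsilon-4\eta\ge\epsilon/2$. So a promising step in the second half of a window is counted in $N_1$ or in $N_2$. The left side of Equation (4) is thus at least $mP(r_n>\epsilon)$.

There are $\lfloor n/(2m)\rfloor\ge\sqrt n/4$ disjoint windows, and one of them has $I\le4H/\sqrt n$. Both $N_0$ and $H$ are $O(k\log(n/\epsilon))$, which proves the theorem. □

## 3 Log-concave priors, and how the archive speeds up convergence

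Let $\kappa\in[1,\infty]$ be the least number such that
$$G(x^*(v'),v)\le\kappa\,\big(G(x,v)+G(x,v')\big)\qquad\text{for all }x\in D,\ v,v'\in W.$$
This measures conditioning. If the ratio $G(x,v)/\|x-x^*(v)\|^2$ varies by a factor of at most $\chi$, then $\kappa\le2\chi$. The next theorem allows $\kappa=\infty$.

**Theorem 2: Linear convergence for log-concave priors.** *Consider a normalized family with a log-concave prior. Let $\alpha,\epsilon\in(0,1)$, $L=\log_2(2/\epsilon)$ and $B=\min\{k,L,\kappa\}$. Then $P(r_n>\epsilon)\le\alpha$ as soon as*
$$n\ge C_\alpha\Big(\frac{k\log(k/\epsilon)}{\log k}+k^{3/5}BL\Big).\tag{5}$$

**Interpretation.** Since $B\le k$, the cost is always $O(k^{8/5}\log(2/\epsilon))$, however multimodal the fitness may be. If $L$ or $\kappa$ is $O(k^{1/3})$, the first term dominates, and Section 4.2 shows that its order cannot be improved in general.

The factor $\log k$ comes from the archive. An offspring is the optimum of a plausible function, and this forces its fitness to be uncertain. The visited points form a ruler whose graduations are finer than this uncertainty by a power of $k$. One rank therefore carries of the order of $\log k$ bits.

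### 3.1 The fitness of an offspring is uncertain

Each $K_i$ is convex, so each $\mu_i$ is log-concave. We use the following case of the Carbery–Wright inequality [3, Theorem 8]. There is an absolute $C_0\ge1$ such that, for every log-concave probability $\nu$, every $p\in\{1,2\}$, and every nonzero polynomial $Y$ of degree at most $p$,
$$\nu\big(|Y|\le u\|Y\|_{L^2(\nu)}\big)\le C_0\,u^{1/p}\qquad(u\ge0).\tag{6}$$

At step $i$, write $\nu=\mu_{i-1}$, and let $b$ be a best point among $x_0,\dots,x_{i-1}$. For $0\le j<i$, define the affine function
$$Y_j(v)=f(x_i,v)-f(x_j,v).$$
Let $\Lambda(v)$ be the supremum of $|Y(v)|/\|Y\|_{L^2(\nu)}$ over all nonzero affine $Y$. For $a\in(0,1)$, put $\Lambda_a=\sqrt{(k+1)/a}$.

**Lemma 1.** *One has $\nu(\Lambda>\Lambda_a)\le a$. If $\Lambda(w_i)\le\Lambda_a$ and $G(x_j,w_i)>0$, then*
$$\nu\big(|Y_j|\le u\,G(x_j,w_i)\big)\le C_0\Lambda_au\qquad(u\ge0).$$

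**Proof.** The function $\Lambda^2$ is the sum of the squares of an orthonormal basis of the affine functions. So $\int\Lambda^2d\nu=k+1$, and the first claim is Markov's inequality. As $x_i$ minimizes $f_{w_i}$, we have $G(x_j,w_i)=|Y_j(w_i)|\le\Lambda_a\|Y_j\|_{L^2(\nu)}$. Equation (6) gives the second claim. □

### 3.2 Informative, isolated and wasted steps

Fix $q\in(0,1)$, $\delta\in(0,1/2]$, $\epsilon_0>0$, and a partition of $K_0$ into at most $M$ cells. These objects serve only the analysis. Let $S$ be the cell containing $w$.

A *rank event* at step $i$ is the set of $v\in K_{i-1}$ with prescribed signs of $Y_0(v),\dots,Y_{i-1}(v)$. Step $i$ is:

- *informative* if $S\cap K_{i-1}$ lies in one rank event, and this event has $\nu$-probability at most $q$;
- *isolated* if $|Y_j(w)|>\delta\,(G(x_i,w)+\epsilon_0)$ for all $j<i$;
- *wasted* if it is neither informative nor isolated.

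Let $N_{\rm inf}$ and $N_{\rm iso}$ count the first two kinds among steps $1,\dots,n$.

**Lemma 2.**

*(a) One has $\mathbb E(q^{-N_{\rm inf}}\mid\mathcal F_0)\le M$.*

*(b) If $G(x_i,w)\le\Gamma$ for all $i\geq1$, then $N_{\rm iso}\le1+\frac2\delta\log(1+\Gamma/\epsilon_0)$.*

*(c) At each step there is a set $J$ of at most $2/q$ indices, determined by $\mathcal F_{i-1}$ and $w_i$, such that a wasted step satisfies at least one of the following:*

- *(cut) some $Y_j$ does not have constant sign on $S$;*
- *(tie) $|Y_j(w)|\le\delta\,(G(x_i,w)+\epsilon_0)$ for some $j\in J$.*

**Proof.** (a) Let $Z_i=1/\mu_i(S)$. Condition on $\mathcal F_{i-1}$, $w_i$ and $S$. This determines whether step $i$ is informative, and gives $w$ the law $\nu(\cdot\mid S)$. The possible values $K$ of $K_i$ form a finite partition of $K_{i-1}$, which refines the rank events. The conditional expectation of $Z_i$ is
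$$\sum_{K:\ \nu(K\cap S)>0}\frac{\nu(K\cap S)}{\nu(S)}\cdot\frac{\nu(K)}{\nu(K\cap S)}=Z_{i-1}\sum_{K:\ \nu(K\cap S)>0}\nu(K).$$
The last sum is at most $1$, and at most $q$ at an informative step. So $Z_i$, multiplied by $1/q$ for each informative step so far, is a supermartingale for the filtration enlarged by $S$. The claim follows from $Z_n\ge1$ and $\mathbb E(Z_0\mid\mathcal F_0)\le M$.

(b) Cover $[\epsilon_0,\Gamma+\epsilon_0]$ by consecutive intervals $[u,(1+\delta)u)$. Among the steps for which $G(x_i,w)+\epsilon_0$ falls in a given interval, only the first can be isolated.

(c) Suppose that a wasted step does not satisfy (cut). Then the rank event of $w$ has probability larger than $q$. There are fewer than $1/q$ such events. Each of them fixes the place of $x_i$ in the known ranking of $x_0,\dots,x_{i-1}$. Put in $J$ the indices of its at most two neighbors there, or one index tied with it. Then $\min_{j<i}|Y_j(w)|$ is attained in $J$. As the step is not isolated, (tie) holds. □

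### 3.3 Proof of Theorem 2

Set
$$a=\frac\alpha{20},\quad q=k^{-1/20},\quad t=\frac{a}{2C_0B},\quad A=\frac8{qat},\quad\delta=\frac{aq}{2C_0\Lambda_aA},\quad\eta=\frac{a\epsilon}{C_0\Lambda_an},$$
and $\epsilon_0=\epsilon$. Partition $W$ into $M\le(1+4/\eta)^{k+1}$ cells such that $\operatorname{osc}(f_v-f_{v'})\le\eta$ within each cell.

At step $i\le n$, write $r(v)=G(b,v)$. The step is *active* if
$$r(w_i)>\epsilon\quad\text{and}\quad r(w_i)\ge r(w).$$
By the symmetry in Equation (1), each step is active with probability at least $\frac12P(r_n>\epsilon)$. Since $w_i\in K_{i-1}$, we always have $G(x_j,w_i)\ge r(w_i)$ for $j<i$.

*Step 1: Outside an event of probability at most $2a$, an active step satisfying (tie) with index $j$ satisfies*
$$|Y_j(w)|\le\delta A\,G(x_j,w_i).\tag{7}$$

If $B=\kappa$, the definition of $\kappa$ with $x=b$ gives $G(x_i,w)+\epsilon\le3\kappa\,r(w_i)$ at an active step. Equation (7) follows, because $A\ge3\kappa$.

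Otherwise, let $R_j(v)=f(x_j,v)-f(b,v)$. This function is affine and nonnegative on $K_{i-1}$. Let $\bar R_j\in[0,1]$ be its $\nu$-mean. We claim that, with probability at least $1-a$,
$$R_j(w_i)+\epsilon\ge t\bar R_j\qquad\text{for all }j<i.\tag{8}$$

- Suppose $B=k$. Let $p$ be the density of $\nu$, let $\bar v$ be its mean, and let $T(v)=(1-t)v+t\bar v$. By log-concavity,
$$\nu(T(K_{i-1}))=(1-t)^k\!\int_{K_{i-1}}\!p(T(v))\,dv\ge(1-t)^k\!\int\Big(\frac{p(\bar v)}{p(v)}\Big)^td\nu(v).$$
By Jensen's inequality, used twice, the last integral is at least $\exp\big(t(\log p(\bar v)-\int\log p\,d\nu)\big)\ge1$. So $w_i\in T(K_{i-1})$ with probability at least $1-tk\ge1-a$. On this set, $R_j\ge t\bar R_j$ for every $j$.

- Suppose $B=L$. Equation (8) is trivial when $\bar R_j\le\epsilon$. Split the other indices into at most $L$ groups, according to the dyadic interval containing $\bar R_j$. Let $l$ be a best-ranked index of a group. By Equation (6), $R_l(w_i)\ge2t\bar R_l$ except with probability $2C_0t$. In that case every $j$ in the group has $R_j(w_i)\ge R_l(w_i)\ge t\bar R_j$. The total failure probability is at most $2C_0tL=a$.

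This proves Equation (8). At an active step it implies $G(x_j,w_i)=R_j(w_i)+r(w_i)\ge t\bar R_j$.

Given $\mathcal F_{i-1}$, the set $J$ is independent of $w$. By Markov's inequality, with probability at least $1-a$ we have $R_j(w)\le2\bar R_j/(qa)$ for all $j\in J$. When this and Equation (8) hold at an active step, every $j\in J$ satisfies
$$G(x_i,w)+\epsilon\le|Y_j(w)|+R_j(w)+2r(w_i)\le|Y_j(w)|+\frac A2\,G(x_j,w_i).$$
Together with (tie) and $\delta\le1/2$, this gives Equation (7).

*Step 2: A step is both active and wasted with probability at most $5a$.*

Discard the event of Step 1 and the event $\Lambda(w_i)>\Lambda_a$. Their total probability is at most $3a$. Now fix $\mathcal F_{i-1}$ and a value of $w_i$ with $\Lambda(w_i)\le\Lambda_a$ and $r(w_i)>\epsilon$. Then $w$ has law $\nu$.

By Lemma 1, Equation (7) holds for some $j\in J$ with probability at most $(2/q)C_0\Lambda_a\delta A=a$.

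If (cut) holds, some $j<i$ has $|Y_j(w)|\le\eta\le(\eta/\epsilon)G(x_j,w_i)$. By Lemma 1, this has probability at most $nC_0\Lambda_a\eta/\epsilon=a$. Lemma 2(c) concludes the step.

*Step 3: Conclusion of the proof.*

Suppose that $P(r_n>\epsilon)>\alpha$. Then each step is informative or isolated with probability at least $\alpha/2-5a=\alpha/4$. By Lemma 2 and Jensen's inequality,
$$\frac{\alpha n}4\le\frac{\log M}{\log(1/q)}+1+\frac2\delta\log(1+1/\epsilon)\le C'_\alpha\Big(\frac{k\log(nk/\epsilon)}{\log k}+k^{3/5}BL\Big).$$
Moreover $k\log n/\log k\le k(1+2\log(n/k))$ for $n\geq k$, and this is an arbitrarily small fraction of $n$ when $n/k$ is large. For $C_\alpha$ large enough, we obtain a contradiction with Equation (5). □

**Remark.** The failure probability cannot be exponentially small in general. Take $D=\{0,1\}$, $f(x,w)=w^{(1)}x$, $w$ uniform on $[-1/n,1-1/n]\times[0,1]$, and the single initial point $0$. BREDA learns nothing until it visits the point $1$. Hence $P(r_n>\frac1{2n})=\frac1{2n}(1-\frac1n)^n$.

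## 4 The sphere function: random offspring versus optimal and greedy ones

In [9], anytime behavior is judged by the mean squared distance from $x_n$ to the optimum, at every $n$. On the sphere we control this quantity directly.

### 4.1 The rate of BREDA

**Theorem 3: Anytime convergence on the sphere.** *Run BREDA on the sphere problem.*

*(a) For all $d\ge2$ and all $n\ge Cd$,*
$$\mathbb E\|x_n-w\|^2\le2\,d^{-cn/d}.$$

*(b) Let $\beta<1/2$. If $d\to\infty$ and $n/d\to\infty$, then*
$$P\big(\|x_n-w\|\le d^{-\beta n/d}\big)\to1.$$

**Interpretation.** The rate per evaluation is at least of order $(\log d)/d$, against $1/d$ for the $(1+1)$-ES. So the advantage of BREDA grows without bound with the dimension, as the experiments of [9] suggested.

**Proof.** Let $\bar v_i$ be the mean of $\mu_i$, let $\rho_i^2=\int\|v-\bar v_i\|^2d\mu_i$, and let $\Delta_i=\operatorname{diam}K_i$. The sequence $\rho_i^2$ is a supermartingale, $\Delta_i$ is nonincreasing, and $\mathbb E\|x_{i+1}-w\|^2=2\,\mathbb E\rho_i^2$.

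A convex body whose uniform measure is centered with identity covariance lies in the ball of radius $\sqrt{d(d+2)}$ [12, Theorem 4.1]. Hence
$$\rho_i\le\Delta_i\le2(d+1)\rho_i.\tag{9}$$

We analyze a block of $m$ steps, conditionally on $\mathcal F_0$. We only use that $\mu_0$ is uniform on a convex set and that $x_0$ is a best visited point. The analysis therefore applies from any starting time.

*Step 1: A bound for one block.*

Fix $a,q,s,\gamma\in(0,1)$, and put $\epsilon=s\rho_0$. Apply Lemma 2 with
$$\epsilon_0=\epsilon^2,\qquad\Gamma=\Delta_0^2,\qquad\delta=\frac{qa^5}{6C_0^3\sqrt{d+1}},$$
and with cells of Euclidean diameter at most $\eta=a^3\epsilon/(2C_0^2m\sqrt{d+1})$. By Equation (9), we can take
$$M=\Big(1+\frac{16C_0^2m(d+1)^{3/2}}{a^3s}\Big)^d.$$

Consider a step $i\le m$ with $\rho=\rho_{i-1}\ge\epsilon$. Outside an event of conditional probability at most $3a$,
$$\Lambda(w_i)\le\Lambda_a,\qquad\|w_i-b\|\ge a\rho/C_0,\qquad\|w_i-w\|^2\le2\rho^2/a.$$
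The first bound is Lemma 1 and the third is Markov's inequality. The second is Equation (6) for $\|v-b\|^2$, whose $L^2$-norm is at least $\rho^2$. As $w_i\in K_{i-1}$, it implies $\|w_i-x_j\|\ge a\rho/C_0$ for all $j<i$.

Recall that $G(x_j,w_i)=\|w_i-x_j\|^2$ and that the gradient of $Y_j$ has norm $2\|w_i-x_j\|$. Under the three bounds above:

- (tie) implies $|Y_j(w)|\le3\delta\rho^2/a\le3\delta C_0^2a^{-3}G(x_j,w_i)$ for some $j\in J$;
- (cut) implies $|Y_j(w)|\le2\eta\|w_i-x_j\|\le\frac{2\eta C_0}{a\epsilon}G(x_j,w_i)$ for some $j<i$.

By Lemma 1 and the choice of $\delta$ and $\eta$, each of these has probability at most $a$. The step is thus wasted with probability at most $5a$.

By Markov's inequality, the wasted steps with $\rho_{i-1}\ge\epsilon$ number less than $\gamma m$, except with probability $5a/\gamma$. By Lemma 2(a), $N_{\rm inf}\le\log(M/a)/\log(1/q)$, except with probability $a$. Suppose that
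$$(1-\gamma)m\ge1+\frac2\delta\log\Big(1+\frac{4(d+1)^2}{s^2}\Big)+\frac{\log(M/a)}{\log(1/q)}.\tag{10}$$
Counting the three kinds of steps then gives
$$P(\rho_i\ge s\rho_0\text{ for all }i<m)\le6a/\gamma.\tag{11}$$

*Step 2: The mean square after one block.*

Apply Equation (6) to $\|v-\bar v_0\|^2$ with $u=(2C_0)^{-2}$. It shows that $(\mathbb E\|w-\bar v_0\|^4)^{1/2}\le8C_0^2\rho_0^2$.

Let $\tau$ be the minimum of $m$ and the first $i$ with $\rho_i<s\rho_0$. Since $\rho_\tau^2\le\mathbb E(\|w-\bar v_0\|^2\mid\mathcal F_\tau)$, we also have $(\mathbb E\rho_\tau^4)^{1/2}\le8C_0^2\rho_0^2$. Optional stopping, the Cauchy–Schwarz inequality and Equation (11) give
$$\mathbb E\rho_m^2\le\mathbb E\rho_\tau^2\le\big(s^2+8C_0^2\sqrt{6a/\gamma}\big)\rho_0^2.\tag{12}$$

*Step 3: Choice of the parameters.*

Fix $\gamma\le1/20$, and take
$$a=d^{-\gamma},\qquad q=d^{-1/2+6\gamma},\qquad s=d^{-1/\gamma},\qquad m=\Big\lceil\frac{(1/\gamma+4)\,d}{(1/2-6\gamma)(1-\gamma)}\Big\rceil.$$
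As $d\to\infty$, we have $1/\delta=O(d^{1-\gamma})$ and $M\le d^{(1/\gamma+3)d}$. The right side of Equation (10) is then at most $(1/\gamma+3)d/(1/2-6\gamma)+o(d)$. So Equation (10) holds for $d\ge d_0(\gamma)$.

*Step 4: Proof of (a).*

Take $\gamma=1/20$. For $d$ larger than an absolute constant, the factor in Equation (12) is at most $d^{-1/100}$.

For the finitely many other dimensions, take $q=s=\gamma=1/2$, and take $a$ so small that this factor is at most $1/2$. Equation (10) then holds for a bounded $m$, since its right side grows like $\log m$.

In all cases, a block of $O(d)$ steps multiplies $\mathbb E\rho^2$ by at most $d^{-c}$. Iterating from $\mathbb E\rho_0^2\le1$ proves (a).

*Step 5: Proof of (b).*

By Equations (9) and (11), for large $d$ a block multiplies the diameter by at most $d^{2-1/\gamma}$, except with probability $6d^{-\gamma}/\gamma$. Consider the first $\ell=\lfloor(n-1)/m\rfloor$ blocks. By Markov's inequality, with probability tending to $1$ at most $\gamma\ell$ of them are exceptional. In that case
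$$\|x_n-w\|\le\Delta_{n-1}\le2\,d^{-(1/\gamma-2)(1-\gamma)\ell}.$$
The exponent is equivalent to $-\beta_\gamma n/d$, where
$$\beta_\gamma=\frac{(1-2\gamma)(1-\gamma)^2(1/2-6\gamma)}{1+4\gamma}.$$
This tends to $1/2$ as $\gamma\to0$, which proves (b). □

### 4.2 Comparison with algorithms that know their budget

We recall the counting argument of [17]. Fix the random seed of a comparison-based algorithm making $n$ evaluations. Its recommendation $x'$ can take at most $(2n)^n$ values. So, on the sphere problem,
$$P(\|x'-w\|\le u)\le(2n)^nu^d.\tag{13}$$
By the simulation in the proof of [9, Theorem 1], the same bound applies to deterministic fitness-based algorithms, when their error is the worst one over increasing transformations of the fitness.

Equation (13) shows that the first term of Theorem 2 has the optimal order. Indeed, the sphere divided by $4$ is normalized, with $k=d$ and $\kappa\le2$. Reaching precision $\epsilon$ with probability $1/2$ requires
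$$n\log(2n)\ge\frac k2\log\frac1{4\epsilon}-\log2.$$
This means $n=\Omega(k\log(k/\epsilon)/\log k)$ whenever $\log k\le\log(1/\epsilon)\le k^{O(1)}$. Theorem 3 gives an explicit constant.

**Corollary: The price of ignoring the budget.** *Fix $\sigma>1$ and $\lambda>2\sigma$. Let $d\to\infty$, with $n/d\to\infty$ and $n\le d^\sigma$. Consider any comparison-based algorithm making $n$ evaluations on the sphere problem, possibly designed for these values of $d$ and $n$. With probability tending to $1$, the offspring number $\lceil\lambda n\rceil$ of BREDA is closer to the optimum than the recommendation of that algorithm.*

**Proof.** Choose $\beta<1/2$ with $\beta\lambda>\sigma$. By Theorem 3(b), the error of BREDA is at most $d^{-\beta\lambda n/d}$ with probability tending to $1$. By Equation (13), the other error exceeds $\frac12(2d^\sigma)^{-n/d}$ with probability at least $1-2^{-d}$. The second bound is the larger one for large $d$. □

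In particular, for budgets $n=d^{1+o(1)}$ with $n/d\to\infty$, solving Bellman's equation saves at most a factor $2+o(1)$ in evaluations. The $d+1$ initial points of [9] are negligible in this count.

### 4.3 The greedy-optimal algorithm does not converge

Without initialization, BEDA can stay at the center of the domain by symmetry. For this reason it is started in [9] with $d+1$ random points, and that paper reports that no counter-example was found for this version. The sphere is one.

**Theorem 4: BEDA stalls.** *Run BEDA on the sphere problem, with $d+1$ independent uniform initial points. With positive probability, the sequence $(x_n)_{n\ge1}$ is constant and different from $w$. In particular, $\inf_{n\ge1}\mathbb E\|x_n-w\|^2>0$.*

**Proof.** Let $e_1,e_2$ be the first two basis vectors, and set
$$z_1=\tfrac25e_1+\tfrac45e_2,\qquad z_2=\tfrac25e_1-\tfrac45e_2,\qquad z_3=0.$$
These points are interior to the unit ball and at distance $1$ from $e_1$. The inequalities
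$$\|v-z_1\|\le\|v-z_2\|\le\|v-z_3\|\tag{14}$$
read $v^{(2)}\ge0$ and $v^{(1)}-2v^{(2)}\ge1$. Their only solution in the closed unit ball is $e_1$. By compactness, for all triples close enough to $(z_1,z_2,z_3)$, all solutions in the ball are within $1/10$ of $e_1$.

Translate the triple by $-te_1$, with $t>0$ small. Equation (14) then holds strictly at the interior point $(1-t/2)e_1+(t/8)e_2$. Strict inequalities survive small perturbations of the triple and of this point. So, with positive probability, $K_0$ lies within $1/10$ of $e_1$ while all initial points are at distance at least $1/2$ from $e_1$.

On this event, $x_1$ is the centroid of $K_0$. Every $v\in K_0$ is within $1/5$ of $x_1$, and at least $2/5$ away from every initial point. The rank of $x_1$ is thus known in advance, and $K_1=K_0$. By induction, $K_n=K_0$ and $x_n=x_1$ for all $n\ge1$. Since $w$ is uniform on $K_0$, it differs from $x_1$ almost surely. □

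## 5 Discussion

### Discussion on random offspring versus greedy offspring

BEDA stalls when every plausible fitness function agrees on the rank of its next point. Lemma 1 shows what sampling adds. One plausible function regards the offspring as optimal, and log-concavity turns this into uncertainty under the whole posterior. Then, with the probabilities quantified above, the offspring either adds a new graduation to the archive or is measured accurately by the existing graduations. Lemma 2 bounds the number of steps of each kind. No step size and no exploration parameter is involved.

### Discussion on the limitations

We count evaluations, and we assume exact posterior sampling and exact minimization of the sampled function. The latter can be computationally hard. The guarantees hold under the prior, not for every fixed fitness function. Optimality is proved for the sphere, and hence for the worst case over log-concave problems in the regime where the first term of Equation (5) dominates. It is not claimed for each prior, nor for super-polynomial budgets.

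Two questions remain open. We do not know whether the second term of Equation (5) can be removed, or whether the quadratic cost in Theorem 1 can be made nearly linear.

## 6 Conclusions

BREDA reaches precision $\epsilon$ after a number of evaluations polynomial in $k$ and $\log(1/\epsilon)$, for every prior on a $k$-dimensional affine family and every domain. For log-concave priors the cost is linear in $\log(1/\epsilon)$. On the sphere in high dimension, a single run that never learns its budget is within a constant factor of the best planned run, for polynomial budgets. Replacing the random offspring by its expectation, although optimal for one step, destroys convergence.
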